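# On the Embedding Dimension of Keyword Instructions: A Classification for Exact Ranking over Large Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding models are increasingly asked to follow instructions that require, exclude, or prefer certain attributes. We classify the embedding dimension of every instruction whose relevance grade depends only on which of a fixed number of query keywords occur in a document. We require exact ranking by inner products, with embeddings chosen before the corpus is known, and we assume no margin and no limit on precision.

The answer is governed by a combinatorial parameter of the instruction, its *width* $w$. If $w$ is finite, documents with $a$ words need dimension $\Theta(a^w)$ once the vocabulary is sufficiently large. One document encoder attains this order for all instructions of width $w$. If $w$ is infinite, no fixed dimension suffices: at a fixed document length, the dimension grows logarithmically with the vocabulary size. For binary relevance we also bound the dimension when the number of keywords grows with the document length. The lower bounds are worst-case statements, and those for finite width use a vocabulary threshold obtained from Ramsey's theorem.

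## 1 Introduction

Dense retrievers began as tools for matching topics. They are now also expected to follow logical instructions, such as the unions, intersections and negations in QUEST (Malaviya et al., 2023). Weller et al. (2026) argued that a single vector cannot keep up with this demand. They proved a dimension lower bound under a margin assumption and built LIMIT, a dataset in which each document lists what a person likes. They left open which *types* of instructions are beyond reach.

Dimension alone says little about a fixed corpus. If every query has $k$ relevant documents, then $2k$ dimensions suffice (Alon et al., 1985; Wang et al., 2026). However, that construction chooses the vectors after seeing the corpus and its relevance judgments. A deployed encoder is fixed first, and must then order whichever documents it is given.

We study this second requirement for documents in the format of LIMIT. A query names $b$ keywords, and a rule assigns a grade to each pattern of present and missing keywords. Such rules include all Boolean queries and all graded preferences over the keywords.

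We show that **the dimension is governed by how many missing keywords must be noticed at once in order to send a document to the top or bottom of the remaining ranking**. We call this number the width. Similar instructions can have very different widths:

- "Apples but not pears" has width 1.
- "Apples or pears" has width 2.
- "Promote apples, demote pears" has infinite width.

The main difficulty is that a rule can be hard even though each pattern of missing keywords looks easy by itself. We therefore compare the magnitudes of scores across all patterns, and recover from any embedding the order in which it resolves them.

We contribute (1) a classification of all keyword rules over large vocabularies, tight up to constants, (2) a single document encoder of optimal order for each finite width, and (3) a criterion for when long Boolean queries admit quasi-polynomial dimension.

## 2 Related Work

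### 2.1 Capacity on a Fixed Corpus

Weller et al. (2026) bound the dimension needed to return all $k$-subsets of $n$ documents with a margin. Bangachev et al. (2026) show that $\Theta(k\log(n/k))$ dimensions are necessary and sufficient for a margin of optimal order. Without a margin, the polynomial construction of Alon et al. (1985) removes the dependence on $n$; see also Wang et al. (2026). Our upper bound combines that construction with decision lists (Rivest, 1987).

### 2.2 Keyword and Logical Queries

Luan et al. (2021) relate document length to the dimension at which random projections preserve lexical rankings. Jayaram (2026) separates single-vector and multi-vector models for approximating scores. Agarwal et al. (2026) separate them for ranking, using the sign-rank bound of Razborov and Sherstov (2010) for one family of AND-of-OR rules.

Boolean combinations of a bounded number of equality tests have bounded sign-rank (Hatami et al., 2022), and Göös et al. (2025) extend this to Hamming distance tests. Chattopadhyay and Mande (2018) prove a strong lower bound for a particular list of equality tests. Our aim is a matching pair of bounds for every rule, including rules with more than two grades.

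### 2.3 Large Configurations of Vectors

Pór (2018) shows that every long generic sequence of vectors has a subsequence whose coordinates, in a suitable basis, grow at widely separated rates. The decomposition in Lemma 3 is an analogue for score matrices indexed by tuples of words. We formulate it with the indiscernibles of Ehrenfeucht and Mostowski (1956).

Our bound for infinite width is a volume argument. It is related to the bound of Danzer and Grünbaum (1962) on antipodal sets, which covers "promote one keyword, demote another" for one-word documents.

## 3 Representational Capacity for Keyword Rules

**Setup.** The vocabulary is $[N]$. A document is a set $X$ of $a$ words, and a query is a tuple $Y=(y_1,\dots,y_b)$ of distinct words. Their *miss set* is
$$\operatorname{miss}(X,Y)=\{j\in[b]:y_j\notin X\}.$$
A *rule* is a non-constant function $G:2^{[b]}\to\mathbb R$, whose values we call grades. Vectors $u_Y,v_X\in\mathbb R^d$ *follow* $G$ if, for all $Y,X,X'$,
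$$G(\operatorname{miss}(X,Y))>G(\operatorname{miss}(X',Y))\quad\Longrightarrow\quad\langle u_Y,v_X\rangle>\langle u_Y,v_{X'}\rangle .$$
Documents of equal grade may appear in any order.

Let $D_G(a,N)$ be the least such $d$. It is non-decreasing in $N$. In the terminology of Weller et al., it is the row-wise order-preserving rank of the matrix of grades. Equivalently, it is the least dimension in which fixed encoders rank every two-document corpus correctly.

**Width.** A *down-set* is a nonempty family $\mathcal D\subseteq2^{[b]}$ that is closed under taking subsets. The *star* of $T\in\mathcal D$ is $\{Z\in\mathcal D:Z\supseteq T\}$. We call $T$ *decisive* in $\mathcal D$ if every set in its star has grade $\max_{\mathcal D}G$, or every set in its star has grade $\min_{\mathcal D}G$.

**Definition 1.** A *priority list* for $G$ is a sequence $T_1,\dots,T_\ell=\emptyset$ in which each $T_i$ is a decisive member of
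$$\mathcal D_i=\{Z\subseteq[b]: Z\text{ contains none of }T_1,\dots,T_{i-1}\}.$$
The *width* $w(G)$ is the least value of $\max_i|T_i|$ over all priority lists. It is $\infty$ if there is no such list.

Step $i$ of a list takes the remaining documents that miss every keyword in $T_i$, and puts them first or last among those remaining. Since $G$ is non-constant, $w(G)\ge1$.

**Lemma 1.** *For an integer $e$, we have $w(G)\le e$ if and only if every down-set has a decisive member of size at most $e$.*

*Proof.* If every down-set has such a member, choose one repeatedly and delete its star. What remains is a smaller down-set until $\emptyset$ is chosen.

Conversely, take a priority list and a down-set $\mathcal D$. Let $T_i$ be the first entry that lies in $\mathcal D$. Then $\mathcal D\subseteq\mathcal D_i$, so $T_i$ is decisive in $\mathcal D$. ∎

The width can therefore be computed greedily from the table of grades.

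**Theorem 1 (Classification).** *Let $G$ be a rule on $b$ keywords, let $w=w(G)$, and let $a\ge b$.*

*(a) If $w<\infty$, there are $c_b>0$, depending only on $b$, and $N_0=N_0(a,b)$ such that for all $N\ge N_0$,*
$$c_b\,a^{w}\ \le\ D_G(a,N)\ \le\ \binom{2a+w}{w}-1 .$$
*The upper bound holds for every $N$. The same document vectors attain it for all rules of width at most $w$, on any number of keywords.*

*(b) If $w=\infty$, then for $N\ge a+2b$,*
$$\log_{17}\frac{\lfloor (N-a)/b\rfloor}{4b}-1\ \le\ D_G(a,N)\ \le\ C_{a,b}\log N ,$$
*where $C_{a,b}$ depends only on $a$ and $b$.*

Rules with two grades always have finite width, since every maximal member of a down-set is then decisive. For these rules we also have a bound with explicit dependence on $b$.

**Theorem 2 (Long Boolean queries).** *If $G$ has two grades, $a\ge b$, and $N$ is sufficiently large in terms of $a$ and $b$, then*
$$\sqrt{\frac{w(G)}{3\log_2(b+1)}}\ \le\ \log_2\bigl(D_G(a,N)+1\bigr)\ \le\ w(G)\log_2(2a+1).$$

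So a family of Boolean rules with $b\le a$ has dimension quasi-polynomial in $a$, over all vocabularies, exactly when its width is polylogarithmic in $a$.

### 3.1 Implications

**Numerical instantiation.** Table 1 lists the widths of common instructions. For documents with 45 attributes, our encoder handles every rule of width 1 in 90 dimensions. It uses 4,185 dimensions for width 2 and 129,765 for width 3.

| Instruction | Width | Dimension |
|---|---|---|
| All of $b$ keywords | $1$ | $\Theta(a)$ |
| A but not B | $1$ | $\Theta(a)$ |
| Exactly one of A and B | $2$ | $\Theta(a^2)$ |
| At least $t$ of $b$ keywords | $b-t+1$ | $\Theta(a^{b-t+1})$ |
| Irredundant AND of ORs without negation, longest clause $s$ | $s$ | $\Theta(a^s)$ |
| Every additional match raises the grade | $b$ | $\Theta(a^b)$ |
| One point for A, minus one point for B | $\infty$ | $\Theta(\log N)$ |

*Table 1: Theorem 1 for fixed $b$ and sufficiently large vocabularies. In the last row $a$ is also fixed.*

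**Consequences.** The last two rows include additive lexical scores, which sparse vectors with $a$ and $b$ nonzero entries compute exactly. Dense vectors pay the stated price even to reproduce the order of those scores.

Adding a reranker of fixed depth does not remove the limit.

**Corollary 1.** *Suppose $d<D_G(a-1,N')$ and $N>N'+L\,N'^{\,2a+b}$. Then every $d$-dimensional embedding has a query, a document $X$, and $L$ documents of lower grade that all score at least as high as $X$.*

*Proof.* Suppose not. Extend each $(a-1)$-subset of $[N']$ by an independent uniform word from $[N]\setminus[N']$. This changes no grade for queries over $[N']$. For a given query, a given pair of different grades is misordered or tied with probability less than $L/(N-N')$. By a union bound, some choice of extensions has no such error. This contradicts $d<D_G(a-1,N')$. ∎

## 4 Best Case Constructions

*Proof of the upper bound in Theorem 1(a).* Let $P_X(y)=\prod_{x\in X}(y-x)$, and fix a priority list of width at most $w$. Put $\sigma_i=1$ if the star of $T_i$ has the maximum grade in $\mathcal D_i$, and $\sigma_i=-1$ otherwise. Define
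$$s(X,Y)=\sum_{i=1}^{\ell}\sigma_iM^{\ell-i}\prod_{j\in T_i}P_X(y_j)^2 .$$
The $i$-th product is zero unless $T_i\subseteq\operatorname{miss}(X,Y)$. In that case it lies in $[1,B]$, where $B=N^{2ab}$. Take $M>4\ell B$.

If the first nonzero product for a document has index $i$, then $\sigma_i s(X,Y)>\frac34M^{\ell-i}$. A document whose first nonzero product comes later has absolute score below $\frac14M^{\ell-i}$, and its miss set lies in $\mathcal D_i$. These two documents are therefore ordered consistently with their grades. Documents with the same first index have equal grades. Hence $s$ ranks correctly.

For fixed $y$, the value $P_X(y)^2$ is an affine function of the $2a$ non-leading coefficients of $P_X^2$. So for fixed $Y$, the score is a polynomial of degree at most $w$ in these coefficients. Let $v_X$ list their non-constant monomials of degree at most $w$, and let $u_Y$ list the corresponding coefficients of the score. The constant term does not affect the ranking. ∎

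Since $\binom{2a+w}{w}\le(2a+1)^w$, this also proves the upper bound in Theorem 2.

*Proof of the upper bound in Theorem 1(b).* We may assume that the grades are integers in $[2^b]$. Expand the grade as
$$\sum_{S\subseteq[b]}c_S\prod_{j\in S}\mathbf 1[y_j\in X].$$
This is the inner product of $\bigoplus_S c_S\bigotimes_{j\in S}e_{y_j}$ with $\bigoplus_S\mathbf 1_X^{\otimes|S|}$. There are at most $N^a+N^b$ such vectors, and their norms are bounded in terms of $a$ and $b$. By the lemma of Johnson and Lindenstrauss (1984), $n$ vectors of norm at most $1$ can be mapped to dimension $O(\eta^{-2}\log n)$ while changing each inner product by at most $\eta$. After rescaling, dimension $C_{a,b}\log N$ preserves every grade to within $1/3$. ∎

## 5 Limits of Arbitrary Embeddings

Throughout this section we divide the vocabulary into $b$ equal *categories* and some padding words. A query takes $y_j$ from category $j$. A document takes $m$ words from each category, together with $a-bm$ fixed padding words. A lower bound for these queries and documents is a lower bound on $D_G(a,N)$.

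### 5.1 Rules of Infinite Width

*Proof of the lower bound in Theorem 1(b).* Take $m=1$ and categories of size $n=\lfloor(N-a)/b\rfloor$. Both documents and queries are then indexed by $[n]^b$, and $\operatorname{miss}(x,y)=\{j:x_j\ne y_j\}$.

By Lemma 1, some down-set $\mathcal D$ has no decisive member. Every maximal member of $\mathcal D$ thus has a grade strictly between $\min_{\mathcal D}G$ and $\max_{\mathcal D}G$. Let $Z_+$ and $Z_-$ attain the maximum and the minimum, and let $M_\pm\supseteq Z_\pm$ be maximal members.

Take an embedding in dimension $d$ that follows $G$, and put $r=d+1$. Applying an increasing affine map to the scores of each query gives a matrix $f$ of rank at most $r$ with
$$f\ge1\text{ on miss set }Z_+,\qquad f\le-1\text{ on miss set }Z_-,\qquad |f|\le1\text{ on miss sets }M_\pm .$$

We claim that $f(y,y)\ge\frac12$ for all but a fraction $2b\,17^r/n$ of all $y$. This is immediate if $Z_+=\emptyset$. Otherwise, fix the coordinates outside $M_+$ to common values in documents and queries. Let $E$ be the span of the resulting functions $f(\cdot,y)$, with the supremum norm. Its dimension is at most $r$.

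The evaluation functionals lie in the dual unit ball. By the volume bound, they have a $\frac12$-net consisting of at most $5^r$ of them. Every $h\in E$ satisfies $\|h\|\le2\max|h(x)|$, where $x$ ranges over the net. All but a fraction $b\,5^r/n$ of the queries differ from each net document in every coordinate of $M_+$. These queries have $\|f(\cdot,y)\|\le2$, and we discard the others.

Partition the ball of radius $2$ in $E$ into at most $17^r$ cells of diameter at most $\frac12$. Group the remaining queries by their cell and by their coordinates outside $Z_+$. Discard each group with at most $b\,n^{|Z_+|-1}$ members. This removes a fraction at most $b\,17^r/n$.

Every surviving $y$ has a $y'$ in its group that differs from it in all coordinates of $Z_+$. Therefore $f(y,y)\ge f(y,y')-\frac12\ge\frac12$, which proves the claim.

By symmetry, $f(y,y)\le-\frac12$ outside a fraction $2b\,17^r/n$. The two exceptional sets cover all $y$, so $n\le4b\,17^{d+1}$. ∎

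### 5.2 Reduction to Homogeneous Embeddings

Suppose that $D_G(a,N)\le d$ for every $N$, and put $r=d+1$. Fix $m\le a/b$ and a down-set $\mathcal D$ on which $G$ is non-constant. Call a member of $\mathcal D$ *top* if it has grade $\max_{\mathcal D}G$, and *bottom* if it has grade $\min_{\mathcal D}G$.

For each query we can choose thresholds $\theta_-(Y)<\theta_+(Y)$ such that the functions
$$f^\pm(X,Y)=\langle u_Y,v_X\rangle-\theta_\pm(Y)$$
have the following signs whenever the miss set lies in $\mathcal D$:
$$\begin{aligned}&f^+>0\text{ on top sets, and }f^+<0\text{ on the others};\\ &f^-<0\text{ on bottom sets, and }f^->0\text{ on the others}.\end{aligned}\tag{1}$$
Both functions have rank at most $r$. Their difference $g(Y)=f^-(X,Y)-f^+(X,Y)$ is positive and depends only on the query.

The *order type* of a finite list of documents and queries records all comparisons, including equalities, among their words within each category. A collection of functions is *homogeneous* if the sign of every integer polynomial in finitely many of their values depends only on the order type of the arguments.

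**Lemma 2.** *There are an ordered field $K$ and vectors and thresholds over $K$, with every category equal to $\mathbb Q$, whose coordinates are homogeneous and which satisfy (1) and $g>0$.*

*Proof.* We use the product Ramsey theorem (Graham et al., 1990). It says that for all $b,k,c,n$ there is an $n'$ with the following property. Every $c$-coloring of $\binom{[n']}{k}^b$ is constant on $\prod_j\binom{H_j}{k}$ for some sets $H_j$ of size $n$.

Write the requirements as first-order sentences about an ordered field, with a constant for each coordinate and each threshold. A finite set of these sentences involves finitely many words and polynomials. Take a real embedding with large categories, and color tuples of words by the signs of those polynomials. The theorem gives subcategories on which the signs depend only on order type. Mapping the finitely many words into them, in order, satisfies the chosen sentences over $\mathbb R$. The compactness theorem gives a model of all the sentences. ∎

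For $\alpha,\beta\in K$ we write

- $\alpha\preceq\beta$ if $|\alpha|\le n|\beta|$ for some positive integer $n$;
- $\alpha\prec\beta$ if $n|\alpha|<|\beta|$ for every positive integer $n$;
- $\alpha\asymp\beta$ if $\alpha\preceq\beta\preceq\alpha$;
- $\alpha\sim\beta$ if $\alpha-\beta\prec\beta$.

For rational expressions in homogeneous functions, these relations depend only on order type.

### 5.3 The Structure of a Low-Rank Score

The *position* of a query word relative to a document is the number of document words below it in its category, plus $\frac12$ if the word occurs in the document. A keyword is missing exactly when its position is an integer. The vector of positions determines the order type of a pair $(X,Y)$. We say that $q$ is *between* $p$ and $p'$ if this holds, with equality allowed, in each coordinate.

A *swap* is a quadruple $(X,Y,X',Y')$ with the following two properties:

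- The outer pairs $(X,Y')$ and $(X',Y)$ have integer positions $p$ and $p'$.
- The inner pairs $(X,Y)$ and $(X',Y')$ have a common position $q$ between $p$ and $p'$.

Swaps exist for all such $p,p',q$. Consider one category, with $p\le q\le p'$, and take disjoint open intervals $I_0<I_1$. Let $X^0$ and $X^1$ share $p$ words below $I_0$ and $m-p'$ words above $I_1$. Put the other $p'-p$ words of $X^\varepsilon$ in $I_\varepsilon$. We can then choose $y^\varepsilon\in I_\varepsilon$ so that
$$\operatorname{pos}(X^0,y^0)=\operatorname{pos}(X^1,y^1)=q,\qquad \operatorname{pos}(X^1,y^0)=p,\qquad \operatorname{pos}(X^0,y^1)=p'.\tag{2}$$
Do this in every category, exchanging the labels $0$ and $1$ where needed.

A *box* is a product of intervals of integers.

**Lemma 3.** *Let $f(X,Y)$ be homogeneous of rank at most $r$, on a nonempty set $Z$ of categories, and nonzero at all integer positions. Then $\{0,\dots,m\}^Z$ has a partition into at most $r$ boxes such that:*

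*(i) If $p$ and $p'$ lie in one box, then $f$ has the same nonzero sign at all positions between them.*

*(ii) Every swap whose outer positions lie in one box satisfies*
$$f(X,Y)f(X',Y')\asymp f(X,Y')f(X',Y).$$
*Every other swap satisfies*
$$f(X,Y)f(X',Y')\prec f(X,Y')f(X',Y).$$

*Proof.* For documents or queries, write $A<B$ if in each category all words of $A$ are below all words of $B$. Call $(m,\dots,m)$ the *last position*. It is the position of the pairs with $X<Y$.

**1. Behavior at the last position.** Let $h$ be homogeneous of finite rank.

If $h$ vanishes at the last position, it vanishes everywhere. Otherwise, place $n$ copies $(X_i,Y_i)$ of the order type of a nonzero pair in consecutive disjoint intervals. The matrix $h(X_i,Y_l)$ is then triangular with nonzero diagonal, for arbitrarily large $n$.

If $h$ does not vanish at the last position, we claim that
$$\rho:=\frac{h(X,Y)\,h(X',Y')}{h(X,Y')\,h(X',Y)}\sim1\qquad\text{whenever }X<X'<Y<Y'.\tag{3}$$
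All these quadruples have one order type, and $\rho>0$. Take $X_1<\dots<X_n<Y_1<\dots<Y_n$, with $n$ larger than the rank, and expand $\det h(X_i,Y_l)$.

If $1\prec\rho$, undoing an inversion multiplies a term of the expansion by an infinite factor. The identity permutation then dominates all others, so the determinant is nonzero. If $\rho\prec1$, the reversing permutation dominates instead. Both cases are impossible, so $\rho\asymp1$.

Thus $\rho$ determines a positive real number $c$, its standard part, through its comparisons with the rationals. By homogeneity, $c$ is the same for all quadruples. For $X<X'<X''<Y<Y'$, the ratio for $(X,X'')$ is the product of the ratios for $(X,X')$ and $(X',X'')$. Hence $c=c^2$, which proves (3).

**2. Elimination.** Start with $h=f$. While $h$ is nonzero, choose $X^*<Y^*$ and restrict each category to an open interval lying between them. Define
$$t(X,Y)=\frac{h(X,Y^*)\,h(X^*,Y)}{h(X^*,Y^*)},$$
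and replace $h$ by $h-t$.

This is a step of Gaussian elimination, so it lowers the rank. The function $t$ has rank one and is nowhere zero. The pivots lie outside the new intervals, so all functions built so far remain jointly homogeneous. By (3), we have $t\sim h$ and $h-t\prec h$ at the last position.

We end with $f=t_1+\dots+t_{r'}$ on smaller intervals, where $r'\le r$. At the last position, $t_{r'}\prec\dots\prec t_1$. Every order type occurs in the smaller intervals, so it suffices to prove (i) and (ii) there.

**3. One term dominates at each integer position.** Write $t_s/t_{s'}=\alpha(X)\beta(Y)$ for $s\ne s'$, and suppose this ratio is $\asymp1$ at an integer position. Any single document word can be moved slightly without changing that position. By homogeneity, $\alpha(X)\asymp\alpha(X')$ whenever the sorted lists $X$ and $X'$ differ in one entry. Any two documents are connected by such moves, so all values of $\alpha$ are $\asymp$ one another. The same holds for $\beta$. Then $t_s\asymp t_{s'}$ at the last position, a contradiction.

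So at each integer position one term *dominates*, meaning that every other term is $\prec$ it. Let $B_s$ be the set of integer positions at which $t_s$ dominates. On $B_s$ we have $f\sim t_s$, and at the other integer positions we have $t_s\prec f$.

**4. The sets $B_s$ are boxes.** Every function $t$ of rank one satisfies
$$t(X,Y)\,t(X',Y')=t(X,Y')\,t(X',Y).\tag{4}$$
Let $q$ be between $p,p'\in B_s$, and take a swap with these positions. Apply (4) to $t_{s'}/t_s$ for $s'\ne s$. The right side is $\prec1$. The two factors on the left have the same order type, so each is $\prec1$. Therefore $t_s$ dominates at $q$, and $f\sim t_s$ there.

In particular, $B_s$ is closed under coordinatewise minima, maxima and betweenness, so it is a box or empty. Each factor of $t_s$ has constant sign by homogeneity, which gives (i). The first case of (ii) follows from (4).

For the second case, choose $s$ maximizing $|t_s(X,Y)|$. By homogeneity it also maximizes $|t_s(X',Y')|$. Then (4) gives
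$$|f(X,Y)f(X',Y')|\le r^2\,|t_s(X,Y')\,t_s(X',Y)|.$$
We have $t_s\preceq f$ at both outer pairs. At least one of them lies outside $B_s$, and there $t_s\prec f$. ∎

### 5.4 Rules of Finite Width

*Proof of the lower bound in Theorem 1(a).* The sequence $D_G(a,N)$ is non-decreasing and bounded, so it eventually equals some $d\ge1$. There are finitely many rules on $b$ keywords up to the order of their grades, so one threshold $N_0(a,b)$ serves all those of finite width.

By Lemma 1, fix a down-set $\mathcal D$ with no decisive member of size less than $w$. The empty set is not decisive, so $G$ is non-constant on $\mathcal D$.

By the product Ramsey theorem, choose $R=R(b)$ such that every coloring of $[R]^b$ with $2^{b2^{b+1}}$ colors is constant on a product of two-element sets. Assume $a\ge bR$, and put $m=R\lfloor a/(bR)\rfloor\ge a/(2b)$. We will show that
$$r=d+1\ \ge\ \frac{m^w}{2\cdot4^b(2R)^wR^b}.\tag{5}$$
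Since $w\le b$ and $d\ge1$, this gives $d\ge c_ba^w$. Decreasing $c_b$ covers the range $b\le a<bR$.

Suppose that (5) fails, and take the homogeneous functions $f^\pm$ of Lemma 2.

**1. Choosing the positions.** Let $f\in\{f^+,f^-\}$, let $Z\in\mathcal D$ be nonempty, and let $n\in[m]^b$. In each category $j\notin Z$, fix the document's words and let the query word be the $n_j$-th of them, so that its position is $n_j-\frac12$. The resulting function on the categories in $Z$ satisfies the hypotheses of Lemma 3, by (1).

Fix one partition for each choice of $f$, $Z$ and $(n_j)_{j\notin Z}$. By homogeneity, it works for every choice of the fixed words. Let $B_{f,Z}(n)$ be the box that contains $(n_j)_{j\in Z}$.

Cut $[m]$ into consecutive blocks of length $R$. This cuts $[m]^b$ into $(m/R)^b$ cubes. Define
$$T_{f,Z}(n)=\{j\in Z:\text{the $j$-th side of $B_{f,Z}(n)$ does not contain the whole block of }n_j\},$$
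and put $T_{f,\emptyset}(n)=\emptyset$. Call $n$ *bad* if some $T_{f,Z}(n)$ has at least $w$ elements.

For a fixed box, at most $2R$ values of $n_j$ can put $j$ in this set, because the block of $n_j$ must contain an endpoint of the side. Sum over $f$, over $Z$, over the coordinates outside $Z$, over the boxes, and over the $w$-subsets of $Z$. The number of bad points is at most
$$2\cdot4^b\,r\,(2R)^w\,m^{b-w}<(m/R)^b .$$
Some cube therefore has no bad point. Color its points by the tuple of all sets $T_{f,Z}(n)$. We obtain $p_j<p'_j$, lying in one block for each $j$, such that on $\prod_j\{p_j,p'_j\}$ each $T_{f,Z}(n)$ equals a fixed set $T_{f,Z}$ of size less than $w$.

**2. Assigning a magnitude to each miss set.** In each category $j$, use construction (2) with $p_j$, $p'_j$ and $q_j=p'_j-\frac12$. For $\varepsilon\in\{0,1\}^b$, let $X^\varepsilon$ and $Y^\varepsilon$ take option $\varepsilon_j$ in category $j$. With addition modulo $2$, the pair $(X^\varepsilon,Y^{\varepsilon+\mathbf 1_Z})$ has miss set $Z$. Define
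$$\Phi_f(Z)=\prod_{\varepsilon\in\{0,1\}^b}\bigl|f(X^\varepsilon,Y^{\varepsilon+\mathbf 1_Z})\bigr|\qquad(Z\in\mathcal D).$$
Every $Z$ uses the same documents and the same queries, and only their pairing changes. We claim that for $T\subseteq Z\in\mathcal D$:

- **(A)** $\Phi_f(T)\preceq\Phi_f(Z)$.
- **(B)** If $f$ has opposite signs on $T$ and $Z$, then $\Phi_f(T)\prec\Phi_f(Z)$.
- **(C)** If $T=T_{f,Z}$, then $\Phi_f(T)\asymp\Phi_f(Z)$.

We may assume $T\ne Z$. Match each $\varepsilon$ with $\varepsilon'=\varepsilon+\mathbf 1_{Z\setminus T}$. The quadruple
$$\bigl(X^\varepsilon,\;Y^{\varepsilon+\mathbf 1_T},\;X^{\varepsilon'},\;Y^{\varepsilon'+\mathbf 1_T}\bigr)$$
has fixed words at position $p'_j-\frac12$ in each category outside $Z$, and it is a swap on the categories in $Z$. Its inner pairs give the factors of $\Phi_f(T)$ indexed by $\varepsilon$ and $\varepsilon'$. Its outer pairs give the corresponding factors of $\Phi_f(Z)$.

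Lemma 3(ii) now gives (A). If the signs are opposite, Lemma 3(i) forces the outer positions into different boxes, which gives (B). If $T=T_{f,Z}$, the outer positions differ only in directions in which the box of either one contains the whole block. They then lie in one box, which gives (C).

**3. The miss set of largest magnitude.** Take $f=f^+$. Choose $Z\in\mathcal D$ maximizing $\Phi_f$, and put $T=T_{f,Z}$. For every $Z'$ in the star of $T$, property (C) gives
$$\Phi_f(Z')\le\Phi_f(Z)\asymp\Phi_f(T).$$
By (B), the function $f^+$ has one sign on this star.

Since $|T|<w$, the set $T$ is not decisive. The sign is therefore negative, and the star contains a set $Z'$ that is not bottom. On miss set $Z'$ we have $f^+<0<f^-$, and hence $|f^+|<g$. Put $\Gamma=\prod_\varepsilon g(Y^\varepsilon)$. Using (A), we obtain
$$\max_{\mathcal D}\Phi_f\ \asymp\ \Phi_f(T)\ \preceq\ \Phi_f(Z')\ <\ \Gamma .$$

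The function $f^+$ takes both signs on $\mathcal D$, so some member has the sign opposite to that of $\emptyset$. By (B), $\Phi_f(\emptyset)\prec\Gamma$. All pairs $(X^\varepsilon,Y^\varepsilon)$ have the same order type, so
$$f^+(X^\varepsilon,Y^\varepsilon)\prec g(Y^\varepsilon)\qquad\text{for every }\varepsilon .$$

The same argument, with top and bottom exchanged, gives $f^-(X^\varepsilon,Y^\varepsilon)\prec g(Y^\varepsilon)$. This contradicts $f^--f^+=g$, and proves (5). ∎

### 5.5 Long Boolean Queries

*Proof of the lower bound in Theorem 2.* Let the grades be $0$ and $1$. Let $d$ be the eventual value of $D_G(a,N)$, and put $h=\lfloor\log_2(d+1)\rfloor\ge1$. A *certificate* for $Z$ is a set $C\subseteq Z$ such that $G$ is constant on $\{S:C\subseteq S\subseteq Z\}$.

We first show that every $Z$ has a certificate $C(Z)$ of size at most $h$. This is trivial for $Z=\emptyset$. Otherwise use Lemma 2 with $m=1$ and the down-set $2^{[b]}$. Fix matching words outside $Z$, and apply Lemma 3 to $f^+$. Some box in $\{0,1\}^Z$ has at least $2^{|Z|}/(d+1)$ points, so it fixes a set $C$ of at most $h$ coordinates. By Lemma 3(i), setting any of the other positions to $\frac12$ preserves the sign. Hence $C$ is a certificate.

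We now use a halving argument in the style of Aho et al. (1983). Let $\mathcal D$ be any down-set. Maintain a set $T\in\mathcal D$, initially empty, together with the families
$$\mathcal A_i=\{C(Z):Z\in\mathcal D,\ Z\supseteq T,\ G(Z)=i\},\qquad i=0,1 .$$
Each family has at most $(b+1)^h$ members. Adding a member of either family to $T$ keeps $T$ in $\mathcal D$, and can only shrink the families.

Let $C_0\in\mathcal A_0$ and $C_1\in\mathcal A_1$. Either adding $C_0$ to $T$ removes $C_1$ from $\mathcal A_1$, or adding $C_1$ removes $C_0$ from $\mathcal A_0$. If neither happened, there would be sets $Z_0,Z_1\supseteq C_0\cup C_1$ with $G(Z_i)=i$ and $C(Z_i)=C_i$. The set $C_0\cup C_1$ would then have both grades.

By averaging, while both families are nonempty, some certificate removes at least half of the opposite family. Adding it to $T$ at least halves $|\mathcal A_0||\mathcal A_1|$. After at most $2h\log_2(b+1)+1$ steps one family is empty, so $T$ is decisive. Lemma 1 gives
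$$w(G)\le2h^2\log_2(b+1)+h\le3h^2\log_2(b+1).\qquad∎$$

**Certificates do not determine the exponent.** Split six keywords into the pairs $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$, and grade the miss sets as follows:

- A set containing a whole pair has grade $0$.
- A set with exactly one keyword from each pair has grade equal to the parity of its sum.
- Any other set has grade $1$ if it avoids the first pair, and grade $0$ otherwise.

Every set has a certificate of size at most $2$. However, in the down-set of sets containing no whole pair, every set of size at most $2$ extends to triples of both grades. The width is therefore $3$, and the dimension over large vocabularies is $\Theta(a^3)$. This is why Section 5.4 compares different miss sets.

## 6 Conclusion

For exact ranking over large vocabularies, the width of a keyword instruction determines the order of its embedding dimension. Finite width $w$ costs $\Theta(a^w)$ dimensions for a fixed number of keywords, and one polynomial document encoder attains this for all such instructions. Infinite width forces the dimension to grow with the vocabulary. Within this class of instructions, the question of which ones a single vector can follow reduces to a finite computation on the table of grades.

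## Limitations

Our lower bounds concern worst-case ranking. They do not bound average recall, and they do not explain the scores measured on LIMIT's vocabulary of 1,850 attributes.

The threshold $N_0$ is enormous, and the constant $c_b$ is small. Some large threshold is unavoidable. For an OR of $b$ keywords, the dimension reduction of Bangachev et al. (2026) gives $O_b(a\log N)$ dimensions, so order $a^b$ requires $\log N=\Omega_b(a^{b-1})$. We do not determine the dimension at intermediate vocabulary sizes, and the two sides of Theorem 2 do not match.

Finally, our rules see only whether each keyword is present. They do not cover term frequencies, word order or synonyms, and our lower bounds do not apply to multi-vector scores.
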